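# A Short Proof of the Mistake Bound for Multi-Layered Winnow

Claude

*Autonomous unpublished manuscript*

## Abstract

Nevo and El-Yaniv (2002) proved that their Multi-Layered Winnow algorithm learns decision lists with a fixed number $D$ of layers with $O(r^D\log n)$ mistakes, when $r$ of the $n$ variables are relevant. Their analysis sorts the updates into five cases and tracks two potential functions. We prove the same theorem, for the same algorithm and with the same constants, by a counting argument that needs neither. Beyond the two elementary facts behind Littlestone's analysis of Winnow, it uses one observation: a layer that errs is not the layer that determines the target's value. The argument also sharpens the dependence on the layer sizes, giving $O(D^3(1+r/D)^D\log n)$ mistakes.

## 1. Introduction

Decision lists (Rivest, 1987) are a standard test case for learning in the presence of many irrelevant attributes. One would like a polynomial time online learner whose number of mistakes is polynomial in $r$, the number of relevant variables, and in $\log n$, where $n$ is the number of all variables.

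Nevo and El-Yaniv (2002) studied lists whose output changes only $D$ times. Their algorithm, Multi-Layered Winnow, stacks $D$ copies of Winnow (Littlestone, 1988) with a common learning rate $\alpha>1$. Their main result (Theorem 26 there) is that it makes at most

$$(D+1)\,\alpha^D\left[2r^D\log_\alpha(\alpha n)+\frac{\alpha}{(\alpha-1)^2}\right]$$

mistakes. The apparent difficulty is that a mistake usually updates two copies of Winnow, and one of the two updates may be harmful. The original proof determines which updates are harmful and shows that the helpful ones outweigh them.

We show that there is no need to judge the updates at all. Instead we count *late* mistakes, in which the algorithm answers from a layer below the one that determines the target's value. The first layer makes no late mistakes. From one layer to the next, their number grows by at most a factor of $r$ plus a logarithmic term. At the default node every mistake is late, and the number of mistakes made there controls the total.

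Section 2 fixes notation and proves the two facts about Winnow that we need. Section 3 compares our argument with earlier work. Section 4 presents the algorithm, the proof and two by-products, and Section 5 concludes. The whole proof of the main theorem consists of Lemma 1 and Subsection 4.1, and it relies on no outside result.

## 2. Preliminaries

We recall the learning model, the concept class and the Winnow updates.

### 2.1 The Mistake Bound Model

An adversary fixes a target function $c:\{0,1\}^n\to\{0,1\}$. In each trial the learner is shown an instance $\vec x$, predicts a bit, and is then told $c(\vec x)$. A *mistake bound* is an upper bound on the number of wrong predictions that holds for all sequences of instances. It suffices to consider finite sequences. A variable is *relevant* if flipping it changes the value of $c$ on some instance, and $r$ is the number of relevant variables.

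### 2.2 Decision Lists

A *monotone 1-decision list with $D$ layers and default output 0*, or just a *decision list with $D$ layers*, is given by sets $R_1,\dots,R_D\subseteq\{1,\dots,n\}$, where $D\ge1$. We treat the default node as layer $D+1$. Layer $i$ has output $o_i=(D-i+1)\bmod 2$.

The *dominant layer* $\ell(\vec x)$ of an instance is the least $i$ such that $x_j=1$ for some $j\in R_i$, or $D+1$ if there is none. The list computes

$$c(\vec x)=o_{\ell(\vec x)}.$$

We allow empty layers. Deleting an irrelevant variable, or a repeated occurrence of a variable, does not change $c$. So we may assume that the $R_i$ are disjoint and have $r$ elements in all. Put $S_i=R_1\cup\dots\cup R_i$ and $S_0=\emptyset$. Then, for $i\le D$,

$$\ell(\vec x)\le i\quad\Longleftrightarrow\quad x_j=1\text{ for some }j\in S_i. \tag{1}$$

### 2.3 The Winnow Algorithm

Fix $\alpha>1$. Winnow keeps a vector $\vec w\in\mathbb R^n$, initially all ones, and changes it in two ways.

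- A *promotion* on $\vec x$ multiplies by $\alpha$ every $w_j$ with $x_j=1$. It is applied only when $\vec w\cdot\vec x<n$.
- A *demotion* on $\vec x$ divides the same weights by $\alpha$. It is applied only when $\vec w\cdot\vec x\ge n$.

Throughout the paper,

$$L=\log_\alpha(\alpha n),\qquad \beta=\frac{\alpha}{(\alpha-1)^2}.$$

The next lemma is the standard argument of Littlestone (1988). It involves no target function.

**Lemma 1** *Suppose that $\vec w$ undergoes $p$ promotions and $q$ demotions, of which $p_j$ and $q_j$ respectively are on instances with $x_j=1$. Then $p_j\le q_j+L$ for every $j$, and $q+\beta\le\alpha(p+\beta)$.*

**Proof** A weight grows only when it is below $n$, so it never exceeds $\alpha n$. The final value of $w_j$ is $\alpha^{p_j-q_j}$, which gives the first inequality.

The sum of the weights starts at $n$ and stays positive. A promotion adds at most $(\alpha-1)n$ to it, and a demotion removes at least $(1-1/\alpha)n$. Hence $(1-1/\alpha)q\le 1+(\alpha-1)p$. This rearranges to $q\le\alpha p+(\alpha-1)\beta$, which is the second inequality. ■

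## 3. Related Results

We first describe the proof being simplified, and then other work on the problem.

### 3.1 The Analysis of Nevo and El-Yaniv

The only earlier proof of the theorem known to us is the original one. It attaches to each layer the variables that occur at or above it with the same output, and uses these sets to label every promotion and demotion as correct or false. Four lemmas (19–22 there) reduce the possible updates to five cases. Two potential functions, one built from logarithms of relevant weights and one from total weights, are then followed through these cases (Theorems 24 and 25 there).

The algorithm, the bound and the notion of a dominant layer are theirs. Both their proof and ours rest on Littlestone's two facts, and our use of total weight is their second potential taken one row at a time. What is new here is the count of late mistakes in Lemma 3. It ignores the outputs of the layers, and it replaces the labelling of updates, the four lemmas, the five cases and the first potential.

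Nevo and El-Yaniv also remark that lists with few layers can be handled through Winnow's tolerance of attribute errors. That remark points toward a layer-by-layer analysis, although we use no error tolerance theorem.

### 3.2 Other Algorithms

The idea of explaining the errors of one layer by variables of higher layers appears in the offline PAC algorithm of Dhagat and Hellerstein (1994). Treating the list as a single threshold function gives $O((2r/D)^{2D}\log n)$ mistakes (Valiant, 1999). Theorem 5 below gives an analogous dependence on $r/D$ for Multi-Layered Winnow, with half the exponent.

Later work has taken other directions. Klivans and Servedio (2006) use polynomial threshold functions to learn lists of length $r$ from $2^{\tilde O(r^{1/3})}\log n$ examples in time $n^{\tilde O(r^{1/3})}$. Servedio, Tan and Thaler (2012) give further tradeoffs between time and mistakes. Bun and Fang (2026) give a differentially private learner based on the margin analysis of Winnow. These results concern different algorithms and do not yield the bound proved here.

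## 4. Multi-Layered Winnow

The algorithm of Nevo and El-Yaniv is restated in Figure 1. It uses $O(Dn)$ arithmetic operations per trial.

> **Multi-Layered Winnow $(D,\alpha)$**
>
> Start with $D$ all-ones vectors $\vec w_1,\dots,\vec w_D\in\mathbb R^n$. On each instance $\vec x$:
>
> 1. Find the least $i$ with $\vec w_i\cdot\vec x\ge n$, taking $i=D+1$ if there is none. Layer $i$ *fires*.
> 2. Predict $o_i$.
> 3. If the prediction is wrong, demote $\vec w_i$ on $\vec x$ (unless $i=D+1$) and promote $\vec w_{i-1}$ on $\vec x$ (unless $i=1$).

*Figure 1: Multi-Layered Winnow.*

The updates obey the rules of Subsection 2.3, because the demoted vector reached the threshold $n$ and the promoted one did not.

### 4.1 A Mistake Bound Analysis

Fix a target list and a finite sequence of instances.

**Definition 2** *For $1\le i\le D+1$, a **mistake of layer $i$** is a trial in which layer $i$ fires and the prediction is wrong. It is **late** if $\ell(\vec x)<i$. Let $m_i$ be the number of mistakes of layer $i$. Among these, let $m_{i,j}$ be the number with $x_j=1$, and let $b_i$ be the number that are late.*

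The dominant layer always has the right output, so

$$\ell(\vec x)\ne i\quad\text{in every mistake of layer } i. \tag{2}$$

For $i\le D$, the vector $\vec w_i$ is demoted exactly at the mistakes of layer $i$ and promoted exactly at those of layer $i+1$. Lemma 1 therefore reads

$$m_{i+1,j}\le m_{i,j}+L, \tag{3}$$

$$m_i+\beta\le\alpha\,(m_{i+1}+\beta). \tag{4}$$

**Lemma 3** *For $1\le i\le D$ we have $b_{i+1}\le r\,(b_i+L)$.*

**Proof** Let $j\in S_i$. A mistake of layer $i$ with $x_j=1$ has $\ell(\vec x)\le i$ by (1), so it is late by (2). Thus $m_{i,j}\le b_i$.

Again by (1), every late mistake of layer $i+1$ has $x_j=1$ for some $j\in S_i$. Using (3),

$$b_{i+1}\;\le\;\sum_{j\in S_i}m_{i+1,j}\;\le\;\sum_{j\in S_i}(m_{i,j}+L)\;\le\; r\,(b_i+L).\qquad■$$

**Theorem 4 (Nevo and El-Yaniv)** *For every $\alpha>1$ and every decision list with $D$ layers and $r$ relevant variables, Multi-Layered Winnow $(D,\alpha)$ makes at most*

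$$(D+1)\,\alpha^D\left[2r^D\log_\alpha(\alpha n)+\frac{\alpha}{(\alpha-1)^2}\right]$$

*mistakes.*

**Proof** Iterating (4) gives $m_i\le\alpha^D(m_{D+1}+\beta)$ for every $i$. So the total number of mistakes satisfies

$$\sum_{i=1}^{D+1}m_i\;\le\;(D+1)\,\alpha^D\,(m_{D+1}+\beta), \tag{5}$$

and it remains to show that $m_{D+1}\le 2r^DL$. No mistake of layer 1 is late, and by (2) every mistake of layer $D+1$ is late. If $r\ne1$, iterating Lemma 3 from $b_1=0$ gives

$$m_{D+1}=b_{D+1}\le(r+r^2+\dots+r^D)\,L\le 2r^DL.$$

If $r=1$, the target is a single variable $x_j$. Since $o_D=1$ and $o_{D+1}=0$, we have $m_{D,j}=0$ and $m_{D+1}=m_{D+1,j}$, so $m_{D+1}\le L$ by (3). ■

This completes the proof of the main theorem. The rest of the section draws two further conclusions from the same count.

### 4.2 A Bound in Terms of the Layer Sizes

Lemma 3 applies the estimate $m_{i,j}\le b_i$ to all of $S_i$. Applying it only to $R_i$ makes the bound sensitive to the sizes of the individual layers. Let

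$$P=\prod_{i=1}^D\bigl(1+|R_i|\bigr).$$

Then $P\le 2^r$, and $P\le(1+r/D)^D$ by the inequality of arithmetic and geometric means.

**Theorem 5** *On a decision list with $D$ layers, Multi-Layered Winnow $(D,\alpha)$ makes at most $(D+1)\alpha^D(DPL+\beta)$ mistakes. For $\alpha=1+1/D$ this is at most $18D^3P\log_2(2n)$.*

**Proof** Put $B_i=\sum_{j\in S_{i-1}}m_{i,j}$. Then $B_1=0$, and $b_i\le B_i$ by (1). Splitting $S_i$ into $S_{i-1}$ and $R_i$, we get

$$B_{i+1}\le\sum_{j\in S_i}(m_{i,j}+L)\le B_i+|R_i|\,b_i+|S_i|L\le(1+|R_i|)B_i+|S_i|L.$$

Let $P_i=\prod_{k\le i}(1+|R_k|)$, with $P_0=1$. Since $|S_i|\le P_i$, dividing by $P_i$ gives $B_{i+1}/P_i\le B_i/P_{i-1}+L$. Hence $m_{D+1}=b_{D+1}\le B_{D+1}\le DPL$, and (5) proves the first claim.

For $\alpha=1+1/D$ we have $2\le\alpha^D<3$, so $L\le D\log_2(2n)$. Also $\beta=D(D+1)\le2D^2$. The bound is therefore at most $2D\cdot3\cdot3D^2P\log_2(2n)$. ■

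For comparison, Nevo and El-Yaniv (2002, Theorem 28) show that whenever $n\ge r\alpha/(\alpha-1)$, some sequence of instances forces the algorithm to make $\prod_i|R_i|$ mistakes. If no layer is empty, then $P\le2^D\prod_i|R_i|$. So for fixed $D$ and $\alpha$, Theorem 5 is within a factor $O(\log n)$ of this lower bound, whatever the layer sizes.

### 4.3 Learning When the Number of Layers Is Unknown

Adding empty layers at the top of a list changes neither the function it computes nor $P$. Overestimating $D$ therefore costs only a polynomial factor in the second bound of Theorem 5, and the usual doubling trick applies.

For $k=1,2,\dots$, let *phase $k$* run a fresh copy of Multi-Layered Winnow $(k,1+1/k)$ until it has made more than $2^k\log_2(2n)$ mistakes.

**Corollary 6** *On a decision list with $D$ nonempty layers, this learner makes $O\bigl(r^3(1+r/D)^D\log(2n)\bigr)$ mistakes, without being given $r$ or $D$.*

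**Proof** Let $K$ be the least positive integer with $2^K\ge18K^3P$. Since $P\ge2^D$, we have $K\ge D$, so the target can be padded to $K$ layers. By Theorem 5, phase $K$ never ends if it is reached. The number of mistakes is thus at most

$$\sum_{k=1}^K\bigl(2^k\log_2(2n)+1\bigr)\le2^{K+2}\log_2(2n).$$

Minimality of $K$ gives $2^{K-1}<18K^3P$. As $P\le2^r$, this forces $K=O(r)$, and then $2^K=O(r^3P)$. Finally, $P\le(1+r/D)^D$. ■

The corresponding bound of Nevo and El-Yaniv (2002, Theorem 33) is $8(2r)^{D+4}\log(2n)$, obtained with three nested loops of guesses.

## 5. Concluding Remarks and Open Problems

The mistake bound of Multi-Layered Winnow follows from Littlestone's two facts and one recurrence for late mistakes. The outputs of the layers enter that recurrence only through (2). Hence Lemma 3 and Theorem 5 hold unchanged when $o_1,\dots,o_{D+1}$ are arbitrary labels known to the learner, whether or not they are binary or alternating. Two questions remain.

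- *Must the factor $\log n$ multiply the whole product of the layer sizes?* For fixed $D$ and $\alpha$, this factor is the only gap between Theorem 5 and the known lower bound for the algorithm.
- *Can a polynomial time learner make only $\mathrm{poly}(r,\log n)$ mistakes when $D$ is unrestricted?* To our knowledge this is still open. The lower bound quoted in Subsection 4.2 rules out Multi-Layered Winnow itself.
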